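# The price of nonlinearity in learning from many trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Frostig and Soltanolkotabi showed that $n$-dimensional linear regression from $m$ trajectories of length $T$ has the independent-data error rate $n/(mT)$ once $m\gtrsim n$, provided the trajectories satisfy a small-ball condition. Linear dynamical systems satisfy it, and they asked whether stable nonlinear systems do. We determine how far their result extends, for systems $x_t=f(x_{t-1})+w_t$ with a $1$-Lipschitz map $f$ and standard Gaussian noise.

In every fixed dimension $n\ge2$, the worst-case error rate for $m\gtrsim n$ is $\tilde\Theta\big(1/(mT)+1/(m^2T^{1/3})\big)$. The independent-data rate therefore takes about $T^{2/3}$ trajectories. The lower bound is realized by a planar rotation followed by one ReLU. The loss is caused entirely by dependence, since independent draws from the same marginals give the rate $n/(mT)$ once $m\gtrsim n$. For strict contractions with time constant $\tau\le T$, the threshold becomes $(\tau^2/T)^{2/3}$. The matching upper bound rests on a new dimension-free deviation inequality for the energy of a trajectory. In growing dimension, our two bounds on the threshold are within a factor $n^{1/3}$, up to logarithms.

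## 1 Introduction

Sequential data usually arrives as a collection of independent runs, each of which is strongly correlated in time. Tu, Frostig and Soltanolkotabi [TFS24] found that, for linear regression, a modest number of runs removes the cost of this correlation. With $m\gtrsim n$ trajectories in dimension $n$, least squares performs as it would on $mT$ independent examples. The number of trajectories required does not depend on their length $T$.

Their theorem assumes a *trajectory small-ball* condition, which they verify for Gaussian processes, linear dynamical systems and Volterra series. They suggest that the analysis may carry over to stable and marginally stable nonlinear systems. They also ask where else dependence carries an unavoidable price [TFS24, Sections 2 and 9].

We answer both questions for a basic nonlinear model. Let $x_0=0$ and, for $t\ge1$,
$$
x_t=f(x_{t-1})+w_t,\qquad y_t=W_\star x_t+\xi_t .
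$$
Here $f$ is $1$-Lipschitz, the $w_t$ are independent standard Gaussian vectors, and $\xi_t$ is observation noise. The model has none of the usual sources of hardness. Every direction is excited at every step, perturbations never grow, and the states have sub-Gaussian tails. When $f$ is affine, $m\gtrsim n$ trajectories suffice. For general $f$, no function of $n$ does.

**Theorem 1.1** (informal; error rate under nonexpansive dynamics). *Fix $n\ge2$. If $m\gtrsim n$, the worst-case excess risk over $1$-Lipschitz systems is*
$$
\tilde\Theta\Big(\frac1{mT}+\frac1{m^2T^{1/3}}\Big).
$$

With a fixed number of resets, the error thus decays as $T^{-1/3}$, against $T^{-1}$ for linear systems. The lower bound holds for every estimator, even one that knows $f$.

Strict contraction removes the effect only slowly. For a $\rho$-Lipschitz system with $\rho\le1$, put
$$
\tau:=\min\Big\{T,\frac1{1-\rho}\Big\},\qquad \Lambda:=\frac{\tau^2}{T}. \tag{1.1}
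$$

**Theorem 1.2** (informal; number of resets). *Suppose the observation noise is independent of the covariates. Over $\rho$-Lipschitz systems in dimension $n\ge2$, the rate $n/(mT)$ requires $m\ge\tilde\Omega(\Lambda^{2/3})$, and it is attained with $m=\tilde O(n+n^{1/3}\Lambda^{2/3})$. If the covariates are instead drawn independently from their marginals, then $m=O(n)$ suffices.*

For fixed $n$ and fixed $m\gtrsim n$, a system that forgets perturbations in $\tau$ steps can therefore fall short of the independent rate until $T$ is about $\tau^2$, and not beyond that point.

## 2 Related work

**Many trajectories.** The closest work is [TFS24], which builds on small-ball arguments for linear systems [SMT+18] and on the exact minimax theory of least squares [Mou22]. Its separation between dependent and independent data occurs for $m\lesssim n$. Ours occurs for $n=2$ and persists until $m$ is polynomially large in $T$. Later work gives instance-optimal guarantees from many trajectories, for maximum likelihood estimation [SZZ+25] and for linear system identification [ZhT26]. We know of no earlier lower bound under which the number of resets must grow with $T$ for nonexpansive dynamics with Gaussian noise.

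**Burn-in times.** For realizable regression on mixing data, the independent rate holds after a burn-in period [NWB+20, ZT22, ZTPM24]. The general results assume hypercontractivity or a sub-Gaussian class, and their burn-in times depend on the corresponding constants. We assume only a Lipschitz constant, and we find the worst-case burn-in that it permits.

**Nonlinear system identification.** Recovery of $A$ in $x_{t}=\phi(Ax_{t-1})+w_t$ is studied in [FRS20, JKNN21, SO22]. For the ReLU link, [JKNN21] prove that this can take exponentially many samples in the dimension. Our obstruction is different. The regression is linear, and its parameter can be estimated at rate $1/(mT)$. The difficulty lies in predicting on a fresh trajectory.

**Techniques.** We use Talagrand's transport inequality [Tal96] with Marton's sequential coupling [Mar96], a combination applied to contractive dynamics in [DGW04]. Steering one copy of a process toward another, and paying for it by a change of measure, is the method of [ATW06]. A related perturbation of an adapted coupling appears in [EL18]. Lemma A.1 is a variant of Zarantonello's inequality [Zar71]. The passage to risk bounds uses leave-one-out leverage [FW02, Mou22] and sample compression [LW86].

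## 3 Problem formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or a sequence of vectors, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The letters $c,C$ denote positive universal constants that may change between occurrences. Tildes hide powers of $\log(2mT)$. Numbered references to [TFS24] follow its arXiv version.

### 3.1 Lipschitz trajectories

**Definition 3.1.** For $\rho\in[0,1]$, let $\mathcal P_\rho$ be the set of laws of processes
$$
x_t=f_t(x_{t-1})+w_t,\qquad t=1,\dots,T,
$$
in $\mathbb R^n$. Here $x_0$ is deterministic, each $f_t$ is a deterministic $\rho$-Lipschitz map, and the $w_t\sim N(0,I_n)$ are independent. The *decorrelated* class $\mathcal P_\rho^{\rm ind}$ consists of the products of the time marginals of these laws.

Our upper bounds allow $f_t$ to vary with time. Our hard instance is time-invariant and has $x_0=0$.

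### 3.2 Regression and minimax risk

We use the model of [TFS24] with equal training and evaluation horizons. The learner sees $m$ independent trajectories with labels $y_t=W_\star x_t+\xi_t\in\mathbb R^p$. Given $x_1,\dots,x_t$ and the earlier observation noise, $\xi_t$ is centered and $\sigma_\xi$-sub-Gaussian. A predictor $\hat f$ has excess risk
$$
L(\hat f):=\mathbb E\,\frac1T\sum_{t=1}^T|\hat f(x_t)-W_\star x_t|^2
$$
on a fresh trajectory.

Let $\mathsf R(m,T;\mathcal P)$ be the minimax expected risk over $W_\star$, the noise law, and covariate laws in $\mathcal P$. Call the noise *exogenous* if it is independent of the covariates, and let $\mathsf R^{\rm ex}\le\mathsf R$ be the minimax risk under that restriction.

Let $X_i\in\mathbb R^{T\times n}$ be the data matrix of trajectory $i$, and put
$$
G:=\sum_{i=1}^mX_i^\top X_i,\qquad \Gamma:=\frac1T\sum_{t=1}^T\mathbb E[x_tx_t^\top].
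$$
We assume $mT\ge n$, so that $G$ is almost surely invertible. Then
$$
\mathsf R^{\rm ex}(m,T;\mathcal P)=\sigma_\xi^2\,p\,\sup_{\mathcal P}\mathbb E\operatorname{tr}(\Gamma G^{-1})\ \ge\ \sigma_\xi^2\frac{pn}{mT}. \tag{3.1}
$$
In the equality, "$\ge$" is [TFS24, Lemma 6.1], whose proof uses exogenous Gaussian noise. The direction "$\le$" follows by computing the risk of ordinary least squares (OLS) conditionally on the covariates. The last inequality is Jensen's.

## 4 Trajectory energy: an inequality and an example

For a positive semidefinite matrix $M$, define the *energy* of a trajectory as
$$
S_M:=\sum_{t=1}^Tx_t^\top Mx_t .
$$
The risk depends on mean energies, while a small training set reveals only typical ones. The next result limits how far apart the two can be.

**Theorem 4.1** (Deviation inequality for the energy). *Let the process have its law in $\mathcal P_\rho$. Suppose that $s\ge T\|M\|$ and $\mathbb P(S_M\le s)\ge\delta>0$. Then, for all $r\ge1$,*
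$$
\|S_M\|_r\le C\delta^{-3}\Big[s+r^{3/2}\log(eT)\,s^{1/3}\big(\tau^2\|M\|\big)^{2/3}\Big].
$$

Gaussian concentration gives deviations of order $\tau^2\|M\|$. Theorem 4.1 replaces this by a geometric mean with the typical energy. For example, if $\rho=1$, $\|M\|=1$ and the typical energy is of order $T$, the deviations are $\tilde O(T^{5/3})$ instead of $O(T^2)$. The following system attains this order.

**Example 4.2** (Rotation above a floor). For $0\le\omega\le\rho$ and $b\in\mathbb R^2$, put $a:=\sqrt{\rho^2-\omega^2}$ and
$$
f(x):=\Pi(Ax+b),\qquad A:=\begin{bmatrix}a&-\omega\\ \omega&a\end{bmatrix},\qquad \Pi(z_1,z_2):=(z_1,\max\{z_2,0\}).
$$
Let $x_0=0$ and $x_t=f(x_{t-1})+w_t$. The matrix $A$ is $\rho$ times a rotation, so $f$ is $\rho$-Lipschitz.

**Proposition 4.3** (Rare lift-off). *If $\Lambda\ge Cm^{3/2}$, then $\omega$ and $b$ can be chosen so that the second coordinate $x_{t,2}$ has both of the following properties.*

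*(a) With probability at least $1/2$, $m$ independent trajectories satisfy $\sum_{i,t}(x^{(i)}_{t,2})^2\le16mT$.*

*(b) $\displaystyle\sum_{t=1}^T\operatorname{Var}(x_{t,2})\ge cT\,\frac{\Lambda^{2/3}}{m\log^{4/3}(2m)}$.*

Together, these results describe the small-ball behavior of the class in every dimension.

**Corollary 4.4** (Mean and median energy). *For every law in $\mathcal P_\rho$ and every unit vector $v$, the mean of $\sum_t\langle v,x_t\rangle^2$ is at most $C(1+\Lambda^{2/3}\log(eT))$ times its median. For $n\ge2$ and $\Lambda\ge C$, this ratio can be as large as $c\Lambda^{2/3}$.*

The many-trajectory theorem [TFS24, Theorem 5.2] assumes that this sum falls below $\varepsilon$ times its mean with probability at most $(c_{\rm sb}\varepsilon)^\alpha$. By Corollary 4.4, constants valid for all of $\mathcal P_1$ must satisfy $c_{\rm sb}\ge c\,2^{-1/\alpha}T^{2/3}$ for large $T$.

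## 5 Risk upper bounds

All of our upper bounds are attained by OLS.

**Theorem 5.1** (Upper bound for Lipschitz systems). *If $m\ge Cn$, then*
$$
\mathsf R^{\rm ex}(m,T;\mathcal P_\rho)\le C\sigma_\xi^2\,\frac{pn}{mT}\left[1+\frac{n^{1/3}\Lambda^{2/3}}{m}\log(eT)\log^{3/2}\frac mn\right].
$$
*The same bound, multiplied by $Cn\log(mT)$, holds for $\mathsf R(m,T;\mathcal P_\rho)$.*

The theorem makes no small-ball or mixing assumption, and it places no bound on the means of the states. After decorrelation, the second term disappears.

**Theorem 5.2** (Upper bound for the decorrelated baseline). *If $m\ge Cn$, then*
$$
\mathsf R^{\rm ex}(m,T;\mathcal P^{\rm ind}_\rho)\le C\sigma_\xi^2\,\frac{pn}{mT}.
$$

## 6 Risk lower bounds

**Theorem 6.1** (Risk lower bound). *Let $n\ge2$, $mT\ge n$ and $\rho\in[0,1]$. There is a law $\mathsf P\in\mathcal P_\rho$ such that*
$$
\mathsf R^{\rm ex}(m,T;\{\mathsf P\})\ge c\,\sigma_\xi^2\,\frac{pn}{mT}\max\left\{1,\frac{\Lambda^{2/3}}{m\log^{4/3}(2m)}\right\}.
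$$
*It consists of $\lfloor n/2\rfloor$ independent copies of Example 4.2, with one further coordinate of pure noise if $n$ is odd.*

For fixed $n$, Theorems 5.1 and 6.1 match up to logarithms in all of $m$, $T$ and $\rho$. Taking $\rho=1$, so that $\Lambda=T$, gives Theorem 1.1. Adding Theorem 5.2 gives Theorem 1.2.

The table lists the number of trajectories needed for the rate $n/(mT)$ under exogenous noise, within the regime $m\gtrsim n$.

| Covariates | Necessary | Sufficient |
|---|---|---|
| Affine dynamics [TFS24] | – | $O(n)$ |
| Decorrelated Lipschitz dynamics | – | $O(n)$ |
| $1$-Lipschitz dynamics | $\tilde\Omega(T^{2/3})$ | $\tilde O(n+n^{1/3}T^{2/3})$ |
| Contractions with time constant $\tau\le T$ | $\tilde\Omega(\tau^{4/3}T^{-2/3})$ | $\tilde O(n+n^{1/3}\tau^{4/3}T^{-2/3})$ |

## 7 Key proof ideas

This section is informal. It takes $\rho=1$ and ignores logarithms. Complete proofs are in Appendices A and B.

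### 7.1 Upper bounds

Couple a trajectory of high energy to a typical one, so that their distance stays below $\sqrt T$. During the $k$ steps before a time $t$, steer the typical trajectory toward the other at speed $1/\sqrt k$. This changes its law only slightly, so the steered state still has typical energy.

Suppose the distance between the two trajectories shrinks little during these steps. Nonexpansiveness then forces the steered state to lie near the segment that joins them. We can thus recover the high-energy state by extrapolating from two typical states, by a factor $\sqrt{T/k}$. The errors are controlled by the decrease of the cubed distance, which telescopes over time. The resulting energy bound is
$$
\frac{sT}{k}+\sqrt k\,T^{3/2},
$$
and optimizing over $k$ gives $s^{1/3}T^{4/3}$.

To bound the risk, we take $M=G^{-1}$. Exchangeability shows that a fresh trajectory has $S_M>1$ with probability $O(n/m)$. Theorem 4.1 bounds its energy on that event.

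### 7.2 Lower bounds

Example 4.2 rotates the plane by a small angle $1/K$ about a point at height of order $\sqrt T$, and then projects onto the upper half-plane. A state to the left of the center is pressed against the floor and slides to the right. Once it passes beneath the center, the rotation lifts it.

We place the center so that a typical trajectory is still about $\sqrt T$ short of it at time $T$. The downward force weakens on approach, and the vertical energy of such a trajectory is about $T+K^3/T$. We choose $K=T^{2/3}$, the largest value for which this is $O(T)$.

With probability about $1/m$, horizontal noise carries a trajectory past the center early. It then spends about $K$ steps at height $\sqrt T$, which gives energy $T^{5/3}$. The training set misses this event with constant probability, but the event still contributes $T^{5/3}/m$ to the mean energy.

## 8 Concluding remarks

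For linear dynamics, the dimension determines how many resets make the data behave as if independent. A single ReLU can make this number depend on the horizon, and among nonexpansive systems the worst exponent is $2/3$.

Several questions remain open. We have not closed the factor $n^{1/3}$ between our bounds, or removed the further factor $n\log(mT)$ for noise that is not exogenous. Our hard instance is tuned to $m$ and $T$ and starts away from equilibrium, so systems started at a fixed point may behave better. Finally, our lower bound concerns the regression task and does not address identification of $f$ itself.

## A Analysis for upper bounds

### A.1 Preliminaries

Write $x_t(w)$ for the state generated by the noise sequence $w$. The distances $d_t:=|x_t(w+h)-x_t(w)|$ satisfy $d_t\le\sum_{j\le t}\rho^{t-j}|h_j|$. Since $\sum_{i<T}\rho^i\le\tau$, the Cauchy–Schwarz and Young inequalities give
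$$
\max_td_t\le\sqrt\tau\,|h|,\qquad \Big(\sum_td_t^2\Big)^{1/2}\le\tau|h|. \tag{A.1}
$$

Let $F\ge0$ be a $B$-Lipschitz function of a standard Gaussian vector. Its variance is at most $B^2$, and it deviates from its mean by more than $Bu$ in a given direction with probability at most $e^{-u^2/2}$ [BLM13]. Hence $\mathbb P(F^2\le s)\ge\delta$ implies
$$
\|F^2\|_r\le C\big[s+B^2(r+\log(1/\delta))\big]. \tag{A.2}
$$

Suppose each of $Y_1,\dots,Y_N$ is a predictable quantity plus a fresh $N(0,1)$ variable. Successive conditioning gives $\mathbb E\exp(-\lambda\sum_jY_j^2)\le(1+2\lambda)^{-N/2}$. Taking $\lambda=1/(2\varepsilon)$ yields
$$
\mathbb P\Big(\sum_jY_j^2\le\varepsilon N\Big)\le(e\varepsilon)^{N/2}. \tag{A.3}
$$

**Lemma A.1** (Extrapolation). *Let $\Delta,z\in\mathbb R^n$ and $0<\kappa\le D$. If $|z|\le\kappa$ and $|\Delta-z|\le D-\kappa$, then*
$$
\Big|\Delta-\frac D\kappa z\Big|^2\le\frac{D^3-|\Delta|^3}{\kappa}.
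$$

*Proof.* With $\lambda:=\kappa/D$,
$$
|z-\lambda\Delta|^2=(1-\lambda)|z|^2+\lambda|\Delta-z|^2-\lambda(1-\lambda)|\Delta|^2\le\lambda(1-\lambda)(D^2-|\Delta|^2).
$$
Divide by $\lambda^2$ and use $|\Delta|\le D$. ∎

### A.2 Proof of Theorem 4.1

By scaling, assume $\|M\|=1$. Put $P:=M^{1/2}$, $S:=S_M$ and $Q:=s^{1/3}\tau^{4/3}$.

By (A.1), $\sqrt S$ is $\tau$-Lipschitz in the noise. If $s\ge\tau^2$, then $\tau^2\le Q$ and the claim follows from (A.2). So assume $T\le s<\tau^2$, and set
$$
k:=\lfloor s^{2/3}\tau^{-1/3}\rfloor\in[1,\tau],\qquad \ell:=\log(8T/\delta),\qquad \kappa:=\sqrt{k/\ell}.
$$
Fix $u\ge1$ and a level $\theta$ with $\mathbb P(S>\theta)\ge e^{-u}$. We will show that
$$
\theta\le C\delta^{-3}\big[s+u^{3/2}\log(eT)\,Q\big]. \tag{A.4}
$$
This is a tail bound for $S$, and integrating it proves the theorem.

**Step 1: a sequential coupling.** Let $\nu$ be the law of the noise conditioned on $S>\theta$. Its relative entropy with respect to the Gaussian law is at most $u$. Talagrand's inequality [Tal96] states that any law $\mu$ on $\mathbb R^n$ can be coupled to $N(0,I_n)$ with mean squared distance at most $2\,\mathrm{KL}(\mu\|N(0,I_n))$.

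Apply this at each time to the conditional law of $\nu$ given its past. By the chain rule for relative entropy, we obtain sequences $w$ and $w'=w+h$, adapted to a filtration $(\mathcal F_t)$, such that:

- $w_t\sim N(0,I_n)$ is independent of $\mathcal F_{t-1}$;
- $S(w')>\theta$ almost surely;
- $\mathbb E|h|^2\le2u$.

Define
$$
\Delta_t:=x_t(w')-x_t(w),\qquad d_t:=|\Delta_t|,\qquad \bar h_t:=\sum_{t-k<j\le t}|h_j|,\qquad D_t:=d_{t-k}+\bar h_t,
$$
where $d_j=0$ and $h_j=0$ for $j\le0$. Nonexpansiveness gives $d_t\le D_t$.

We have $\max_t\bar h_t\le\sqrt k|h|$ and $|\bar h|\le k|h|$. With (A.1) and $k\le\tau$, this gives $\max_tD_t\le2\sqrt\tau|h|$ and $|D|\le2\tau|h|$. Therefore
$$
\sum_{t=1}^T(D_t^3-d_t^3)\le\sum_{t=1}^T(D_t^3-d_{t-k}^3)\le3\sum_{t=1}^TD_t^2\bar h_t\le12k\tau^{3/2}|h|^3. \tag{A.5}
$$

**Step 2: steering.** For each $t\ge k$, define a perturbation $\eta^t$ supported on the times $t-k<j\le t$, recursively in $j$. Let $\eta^t_j$ be the projection of
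$$
f_j(x_{j-1}(w'))-f_j(x_{j-1}(w+\eta^t))
$$
onto the centered ball of radius $\kappa/k$. Then $\eta_j^t$ is $\mathcal F_{j-1}$-measurable, and $|\eta^t|^2\le1/\ell$.

Put $z_t:=x_t(w+\eta^t)-x_t(w)$, so that $|z_t|\le\kappa$. Within the window, the distances $e_j:=|x_j(w')-x_j(w+\eta^t)|$ obey
$$
e_j\le(e_{j-1}-\kappa/k)_++|h_j|,\qquad e_{t-k}=d_{t-k}.
$$
It follows that $|\Delta_t-z_t|\le(d_{t-k}-\kappa)_++\bar h_t$.

If $d_{t-k}\le\kappa$, this says $|\Delta_t-z_t|\le\bar h_t$. Otherwise, Lemma A.1 applies with $D=D_t$. In both cases,
$$
|P\Delta_t|^2\le2\Big(1+\frac{D_t^2}{\kappa^2}\Big)|Pz_t|^2+2\bar h_t^2+\frac{2(D_t^3-d_t^3)}\kappa. \tag{A.6}
$$

**Step 3: the steered states are typical.** Let $S_t:=\sum_{1\le j\le t}|Px_j|^2$, with $S_t=0$ for $t\le0$. Define two functions of the noise,
$$
\varphi_t:=|Px_t|^2\,\mathbf 1\{S_t\le s\},\qquad \psi_t:=\mathbf 1\{S_{t-k}\le s<S_t\}.
$$
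Every noise sequence satisfies $\sum_t\varphi_t\le s$ and $\sum_t\psi_t\le k$.

Let $Z_t:=\exp(-\langle\eta^t,w\rangle-|\eta^t|^2/2)$. Since $\eta^t$ is predictable, $w+\eta^t$ is a standard Gaussian sequence under the measure $Z_t\,d\mathbb P$. Hence
$$
\mathbb E\sum_{t\ge k}Z_t\varphi_t(w+\eta^t)\le s,\qquad \mathbb E\sum_{t\ge k}Z_t\psi_t(w+\eta^t)\le k.
$$
The sum $\langle\eta^t,w\rangle$ is sub-Gaussian with variance proxy $1/\ell\le1$. Thus
$$
\mathbb P(Z_t<e^{-2})\le\mathbb P\big(\langle\eta^t,w\rangle>3/2\big)\le e^{-\ell}=\frac{\delta}{8T}.
$$
Take a union bound over $t$, and apply Markov's inequality three times, each at failure probability $\delta/8$. With probability at least $1-\delta/2$,
$$
\sum_{t\ge k}\varphi_t(w+\eta^t)\le\frac{8e^2s}\delta,\qquad
\sum_{t\ge k}\psi_t(w+\eta^t)\le\frac{8e^2k}\delta,\qquad
|h|^2\le\frac{16u}\delta. \tag{A.7}
$$
Since $\mathbb P(S(w)\le s)\ge\delta$, some outcome satisfies (A.7), $S(w)\le s$ and $S(w')>\theta$. Fix such an outcome.

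**Step 4: summing over time.** Call $t$ *good* if $t\ge k$ and $\psi_t(w+\eta^t)=0$. At most $Ck/\delta$ times are not good. At those times we use $|P\Delta_t|^2\le\tau|h|^2$.

At a good time, $S_{t-k}(w+\eta^t)=S_{t-k}(w)\le s$, so $S_t(w+\eta^t)\le s$ as well. Hence $|Px_t(w+\eta^t)|^2=\varphi_t(w+\eta^t)$. By (A.7), $\sum_{t\text{ good}}|Pz_t|^2\le Cs/\delta$.

Combining this with (A.5) and (A.6) gives
$$
\theta<2s+2\sum_t|P\Delta_t|^2\le C\left[\frac s\delta+\frac{s\tau\ell}{k\delta}|h|^2+\frac{k\tau}\delta|h|^2+\sqrt{k\ell}\,\tau^{3/2}|h|^3\right].
$$
Our choice of $k$ ensures $s\tau/k\le2Q$ and $k\tau\le\sqrt k\,\tau^{3/2}\le Q$. Substituting $|h|^2\le16u/\delta$ and $\ell\le C\log(eT)/\delta$ proves (A.4). ∎

### A.3 Three facts about the Gram matrix

In this subsection, the covariate law belongs to $\mathcal P_\rho$ or $\mathcal P^{\rm ind}_\rho$, and $m\ge Cn$. Let $X$ be the data matrix of a fresh trajectory, and put
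$$
S:=\operatorname{tr}(XG^{-1}X^\top),\qquad\text{so that}\qquad \mathbb E[S\mid G]=T\operatorname{tr}(\Gamma G^{-1}).
$$

**Lemma A.2** (Leave-one-out). *We have $\mathbb E\min\{S,1\}\le2n/m$.*

*Proof.* Let $\lambda_j$ be the eigenvalues of $XG^{-1}X^\top$. Then
$$
\operatorname{tr}\big(X(G+X^\top X)^{-1}X^\top\big)=\sum_j\frac{\lambda_j}{1+\lambda_j}\ge\frac S{1+S}\ge\frac{\min\{S,1\}}2 .
$$
The left side has mean $n/(m+1)$, because the $m+1$ trajectories are exchangeable. ∎

For a positive definite matrix $B$, define $\delta(B):=\mathbb P\big(\operatorname{tr}(XB^{-1}X^\top)\le4n/m\big)$.

**Lemma A.3** (Typical energy). *For $1\le r\le m/4$, we have $\|1/\delta(G)\|_r\le C$.*

*Proof.* Let $j:=\lfloor m/2\rfloor$ and $G_I:=\sum_{i\in I}X_i^\top X_i$. Among index sets of size $j$, choose $I$ to maximize $\det G_I$. Fix $i\notin I$ and put $G':=G_{I\cup\{i\}}$.

The $j+1$ numbers $\operatorname{tr}(X_lG'^{-1}X_l^\top)$, for $l\in I\cup\{i\}$, sum to $n$. Deleting the index with the smallest one multiplies the determinant by at least $1-n/(j+1)$. By maximality of $I$,
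$$
\det G_I\ge\Big(1-\frac n{j+1}\Big)\det G'\ge\Big(1-\frac n{j+1}\Big)\big(1+\operatorname{tr}(X_iG_I^{-1}X_i^\top)\big)\det G_I .
$$
Thus $\operatorname{tr}(X_iG_I^{-1}X_i^\top)\le n/(j+1-n)\le4n/m$ for every $i\notin I$.

For a fixed set $I$, the probability that all these inequalities hold while $\delta(G_I)\le\varepsilon$ is at most $\varepsilon^{m-j}$, by independence. Since $\delta(G)\ge\delta(G_I)$, a union bound over $I$ gives $\mathbb P(\delta(G)\le\varepsilon)\le(4\varepsilon)^{m/2}$. Integrating this bound proves the claim. ∎

**Lemma A.4** (Minimum eigenvalue). *Let $V:=4+mT\|G^{-1}\|$. For $1\le r\le m/24$, we have $\|V\|_r\le C$.*

*Proof.* Let $j:=\lfloor m/2\rfloor\ge4n$ and $N:=jT$. Stack the matrices $(X_{2i}-X_{2i-1})/\sqrt2$, for $i\le j$, into $Y\in\mathbb R^{N\times n}$. Then $Y$ is centered and $Y^\top Y\preceq G$.

Fix a unit vector $v$. By (A.1), the entries of $Yv$ have variance at most $\tau$, and $|Yv|$ is $\tau$-Lipschitz in the underlying Gaussian noise. Gaussian concentration and a $1/2$-net of the sphere give, for $\varepsilon\le1$,
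$$
\mathbb P\big(\|Y\|>4\sqrt{N\tau/\varepsilon}\big)\le5^ne^{-j/(2\varepsilon)}\le5^n\varepsilon^{j/2}.
$$

Now take a net of radius $\varepsilon/(4\sqrt\tau)$. Its size is at most $(12\sqrt\tau/\varepsilon)^n\le(12/\varepsilon)^{nT}$. If $\lambda_{\min}(G)\le\varepsilon N$ and $\|Y\|\le4\sqrt{N\tau/\varepsilon}$, then some point $v$ of the net has $|Yv|^2\le4\varepsilon N$. By (A.3), for $\varepsilon\le1/C$,
$$
\mathbb P(\lambda_{\min}(G)\le\varepsilon N)\le5^n\varepsilon^{j/2}+(12/\varepsilon)^{N/4}(4e\varepsilon)^{N/2}\le2(C\varepsilon)^{j/4}.
$$
Integrating this bound proves the claim, since $r\le j/8$. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

Let $r:=\log(m/n)\ge2$. Lemma A.2 gives $\mathbb P(S>1)\le2n/m$. By Hölder's inequality,
$$
\mathbb ES\le\frac{2n}m+\|S\|_r\Big(\frac{2n}m\Big)^{1-1/r}\le\frac{Cn}m\big(1+\|S\|_r\big). \tag{A.8}
$$
Lemmas A.3 and A.4 give
$$
\|\delta(G)^{-3}V\|_r\le\|1/\delta(G)\|_{6r}^3\|V\|_{2r}\le C.
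$$

Condition on $G$, and take $M:=G^{-1}$ and $s:=nV/m$. Then $s\ge T\|M\|$, $\|M\|\le V/(mT)$ and $\mathbb P(S\le s\mid G)\ge\delta(G)$.

**Lipschitz trajectories.** Apply Theorem 4.1 conditionally, and then take the $L^r$ norm over $G$. This gives
$$
\|S\|_r\le C\Big[\frac nm+r^{3/2}\log(eT)\frac{n^{1/3}\Lambda^{2/3}}m\Big]. \tag{A.9}
$$
Together with (A.8) and (3.1), this proves the first claim of Theorem 5.1.

**Decorrelated trajectories.** Each row of $X$ is now generated by its own noise sequence. By the first bound in (A.1), $\sqrt S$ is $\sqrt{\tau\|M\|}$-Lipschitz in all the noise jointly. By (A.2), the conditional $L^r$ norm of $S$ is at most $CV(n+r)/(m\,\delta(G))$. Hence $\|S\|_r\le C$, and (A.8) proves Theorem 5.2.

**General observation noise.** Put $\lambda:=T\operatorname{tr}(\Gamma G^{-1})$, so that $T\Gamma\preceq\lambda G$. The risk is a sum over output coordinates, so we may take $p=1$. With $z:=\sum_{i,t}\xi_t^{(i)}x_t^{(i)}$, the OLS risk is at most $(\lambda/T)\,z^\top G^{-1}z$.

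The self-normalized inequality [APS11, Theorem 1] states that, for a fixed $B\succ0$, with probability at least $1-e^{-u}$,
$$
z^\top(G+B)^{-1}z\le\sigma_\xi^2\big[\log\det(I+B^{-1}G)+2u\big].
$$
Apply it to each $B_i:=e^{-i}T\Gamma$, for integers $i\ge0$, with $u+i$ in place of $u$, and take a union bound. For the least $i$ with $e^i\ge\lambda$, we have $G^{-1}\preceq2(G+B_i)^{-1}$. It follows that $z^\top G^{-1}z\le C\sigma_\xi^2nY$, where
$$
Y:=\log(e+\lambda)+\log\big(e+\operatorname{tr}((T\Gamma)^{-1}G)\big)+U
$$
and $U\ge0$ is a random variable with $\mathbb P(U>u)\le2e^{-u}$.

By (A.9), $\|\lambda\|_2\le(mT)^C$. Also $\mathbb E\operatorname{tr}((T\Gamma)^{-1}G)=mn$. Markov's inequality therefore gives $\mathbb P(Y>C\log(mT)+u)\le Ce^{-cu}$. For $y$ a sufficiently large multiple of $\log(mT)$,
$$
\mathbb E[\lambda Y]\le y\,\mathbb E\lambda+\|\lambda\|_2\,\|Y\mathbf 1\{Y>y\}\|_2\le y\,\mathbb E\lambda+\frac1m\le(y+1)\,\mathbb E\lambda .
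$$
The last step uses $\mathbb E\lambda\ge n/m$. Since $\mathbb E\lambda=\mathbb ES$, the second claim of Theorem 5.1 follows. ∎

## B Analysis for lower bounds

Sections B.1–B.3 prove Proposition 4.3. Let $\bar\Phi$ denote the standard Gaussian tail function.

### B.1 Parameters and coordinates

Define $q$ by $\bar\Phi(q)=1/(24m)$, so that $1\le q^2\le2\log(24m)$. Set
$$
H:=\frac{\sqrt\tau}q,\qquad K:=\lfloor(TH^2)^{1/3}\rfloor,\qquad \omega:=\frac1K .
$$
Let $\varepsilon>0$ be a small universal constant, to be chosen last. With a large enough constant in the hypothesis $\Lambda\ge Cm^{3/2}$, the ratio $\Lambda/q^{10}$ is as large as we wish. Since $\tau\ge\Lambda$, we may assume that $\tau$ and $K$ are large, and that
$$
\frac K{H^2}\le\Big(\frac{q^4}\Lambda\Big)^{1/3}\le\varepsilon,\qquad
\frac{\sqrt{\tau T}}{KH}\le2\Big(\frac{q^{10}}\Lambda\Big)^{1/6}\le\varepsilon. \tag{B.1}
$$
In particular, $K\le\varepsilon\tau/q^2$ and $T\le\varepsilon^2K^2\le\varepsilon KH^2$.

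We have $\rho\ge1-1/\tau$ and $\omega^2\le1/\tau$. Hence $a\ge a^2\ge1-3/\tau$, and
$$
a^K\ge1-\frac1{2q^2}\ge\frac12. \tag{B.2}
$$

Write $Aw_t=(\zeta_t,\zeta_t')$. All these coordinates are independent $N(0,\rho^2)$ variables. Define
$$
Z_1:=0,\qquad Z_{t+1}:=aZ_t+\zeta_t,\qquad \sigma^2:=\operatorname{Var}Z_T=\rho^2\sum_{j=0}^{T-2}a^{2j}.
$$
Then $\tau/24\le\sigma^2\le\tau$, so $\sigma/q\le H\le5\sigma/q$.

Let $v:=2H/K$. Define $\mu_0,\dots,\mu_T$ backward in time by
$$
\mu_T:=-q\sigma-2H,\qquad \mu_{t+1}=a\mu_t+v.
$$
These numbers are negative and satisfy $\mu_t\le\mu_{t+1}-v$. Therefore
$$
\mu_t\le-q\sigma-2\beta_t,\qquad\text{where}\quad \beta_t:=H\Big(1+\frac{T-t}K\Big). \tag{B.3}
$$

Choose the bias $b:=(v-(1-a)\mu_0,\ \omega\mu_0)$. Write $f(x_{t-1})=(g_t-\mu_0,\ u_t)$, so that $x_{t,2}=u_t+w_{t,2}$. Substituting into Example 4.2 gives $g_1=\mu_1$, $u_1=0$ and
$$
g_{t+1}=ag_t-\omega u_t+v+\zeta_t,\qquad u_{t+1}=(au_t+\omega g_t+\zeta'_t)_+ . \tag{B.4}
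$$
With $V_t:=\mu_t+Z_t$, the first recursion gives
$$
g_t=V_t-\omega\sum_{j<t}a^{t-1-j}u_j\le V_t. \tag{B.5}
$$

### B.2 Typical trajectories

For an integer $J\ge0$, let $\mathcal A_J$ be the event that $V_t\le-\beta_t$ for all $1\le t\le T-JK$.

**Lemma B.1.** *We have $\mathbb P(\mathcal A_J^c)\le6e^{-J/2}\,\bar\Phi(q)$.*

*Proof.* For $j\ge J$, consider the block of times with $jK\le T-t<(j+1)K$. By (B.3), a violation in this block requires $Z_t>\sigma(q+(1+j)/q)$.

Condition on the first time in the block at which $Z_t$ exceeds this level. The subsequent noise is symmetric. So, with conditional probability at least $1/2$,
$$
Z_{T-jK}\ge a^K\sigma\Big(q+\frac{1+j}q\Big)\ge\sigma\Big(q+\frac j{2q}\Big),
$$
where we used (B.2). Since $\operatorname{Var}Z_{T-jK}\le\sigma^2$, the block contains a violation with probability at most
$$
2\bar\Phi\big(q+j/(2q)\big)\le2e^{-j/2}\bar\Phi(q).
$$
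Summing over $j\ge J$ proves the claim. ∎

Define $\bar u_1:=0$ and, for $1\le t<T$,
$$
\bar u_{t+1}:=\max_{0\le j\le t}\sum_{i=j+1}^t(\zeta_i'-\omega\beta_t).
$$

**Lemma B.2.** *On $\mathcal A_J$, we have $u_t\le\bar u_t$ for all $t\le T-JK$. Moreover, $\mathbb E|\bar u|^2\le T$.*

*Proof.* On $\mathcal A_J$, (B.4) and (B.5) give $u_{i+1}\le(u_i-\omega\beta_i+\zeta'_i)_+$ for $i\le T-JK$. Unrolling this recursion proves the first claim, because $\beta_i$ decreases with $i$.

The maximal inequality for the exponential supermartingale gives $\mathbb P(\bar u_{t+1}\ge x)\le e^{-2\omega\beta_tx}$. Hence
$$
\mathbb E|\bar u|^2\le\sum_{t<T}\frac{K^2}{2\beta_t^2}\le\frac{K^2}{2H^2}\sum_{i\ge1}\Big(1+\frac iK\Big)^{-2}\le\frac{K^3}{2H^2}\le T. \qquad∎
$$

*Proof of Proposition 4.3(a).* By Lemma B.1, all $m$ trajectories satisfy $\mathcal A_0$ with probability at least $3/4$. On that event,
$$
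\sum_{i,t}(x_{t,2}^{(i)})^2\le2\sum_{i,t}\big[(\bar u_t^{(i)})^2+(w_{t,2}^{(i)})^2\big].
$$
The right side has mean at most $4mT$, so it exceeds $16mT$ with probability at most $1/4$. ∎

### B.3 Rare trajectories

**Lemma B.3.** *With probability at least $c/m$, we have $|u|^2\ge cKH^2$. The constant $c$ does not depend on $\varepsilon$.*

*Proof.* Let $t_0:=T-K$. By (B.2),
$$
-\mu_{t_0}\le a^{-K}(q\sigma+4H)\le\sigma(q+C/q).
$$
Also $\operatorname{Var}Z_{t_0}\ge\sigma^2-K\ge\sigma^2(1-1/(2q^2))$. The standard bounds on the Mills ratio now give
$$
\mathbb P(V_{t_0}\ge4H)\ge\bar\Phi(q+C/q)\ge c_1\bar\Phi(q)
$$
for a universal $c_1>0$. Fix an integer $J\ge7$ with $6e^{-J/2}\le c_1/2$.

Put $N_i:=\sum_{l=0}^{i-1}a^{i-1-l}\zeta'_{t_0+l}$, and consider three events:

1. $\mathcal A_J$ holds and $V_{t_0}\ge4H$.
2. $Z_t-a^{t-t_0}Z_{t_0}\ge-H$ for all $t_0\le t\le T$.
3. $|\bar u|^2\le4T$ and $\sum_{i=1}^KN_i^2\le4K^2$.

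They depend on $(\zeta_t)_{t<t_0}$, $(\zeta_t)_{t\ge t_0}$ and $\zeta'$ respectively, so they are independent.

The first has probability at least $c_1\bar\Phi(q)/2$, by Lemma B.1. For the second, note that $a^{t_0-t}Z_t-Z_{t_0}$ is a martingale with variance at most $4K$. Kolmogorov's inequality then gives probability at least $1-4K/H^2\ge1/2$. The third has probability at least $1/2$, by Markov's inequality. All three thus hold with probability at least $c/m$.

Assume that they do. Events 1 and 2, with (B.2), give $V_t\ge H$ for $t_0\le t\le T$. Suppose, for a contradiction, that $|u|^2<KH^2/(16J)$.

Split the sum in (B.5) at time $T-JK$. Lemma B.2, Cauchy–Schwarz and (B.1) give
$$
\omega\sum_{j<t}a^{t-1-j}u_j\le\omega\sqrt\tau\,|\bar u|+\omega\sqrt{JK}\,|u|\le2\varepsilon H+\frac H4\le\frac H2 .
$$
Hence $g_t\ge H/2$ for $t_0\le t\le T$. By (B.4), $u_{t+1}\ge au_t+\omega H/2+\zeta_t'$ in this window. Iterating gives
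$$
u_{t_0+i}\ge\frac{iH}{4K}+N_i,\qquad 1\le i\le K.
$$
It follows that
$$
|u|\ge\frac H{4K}\sqrt{\frac{K^3}3}-2K\ge\frac{H\sqrt K}{10},
$$
where the last step uses $K\le\varepsilon H^2$. This is a contradiction, since $16J>100$. ∎

*Proof of Proposition 4.3(b).* By Lemmas B.1 and B.2, $|u|\le2\sqrt T$ with probability at least $1/2$. Let $\tilde u$ be an independent copy of $u$. Since $w_t$ is independent of $u_t$, Lemma B.3 gives
$$
\sum_t\operatorname{Var}(x_{t,2})\ge\frac12\mathbb E|u-\tilde u|^2\ge\frac cm\big(\sqrt{cK}\,H-2\sqrt T\big)^2\ge\frac{cKH^2}m .
$$
Here we used $T\le\varepsilon KH^2$, with $\varepsilon$ small enough. Finally, $KH^2\ge T\Lambda^{2/3}/(2q^{8/3})$ and $q^2\le C\log(2m)$. ∎

### B.4 Proofs of Theorem 6.1 and Corollary 4.4

*Proof of Theorem 6.1.* The bound $\sigma_\xi^2pn/(mT)$ holds for every law, by (3.1). This proves the theorem when $\Lambda<Cm^{3/2}$. Otherwise, use the parameters of Proposition 4.3 in each planar block.

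Let $\Sigma$ be the time average of the centered covariance matrices of one block. The blocks are independent, so $\Gamma$ dominates the block diagonal matrix with blocks $\Sigma$, padded by a zero if $n$ is odd.

Write $G_j$ for the $j$th diagonal $2\times2$ block of $G$. The corresponding block of $G^{-1}$ dominates $G_j^{-1}$. Moreover, $\Sigma\preceq\operatorname{tr}(\Sigma G_j^{-1})\,G_j$. Therefore
$$
\operatorname{tr}(\Gamma G^{-1})\ge\sum_{j\le\lfloor n/2\rfloor}\operatorname{tr}(\Sigma G_j^{-1})\ge\sum_{j\le\lfloor n/2\rfloor}\frac{\Sigma_{22}}{(G_j)_{22}}.
$$
Proposition 4.3(a) gives $\mathbb E[1/(G_j)_{22}]\ge1/(32mT)$. Part (b) gives $\Sigma_{22}\ge c\Lambda^{2/3}/(m\log^{4/3}(2m))$. The theorem now follows from (3.1). ∎

*Proof of Corollary 4.4.* Let $s_0$ be a median of $\sum_t\langle v,x_t\rangle^2$. By (A.3), $s_0\ge T/(4e)$. The upper bound follows from Theorem 4.1 with $M=vv^\top$, $s=4es_0$, $\delta=1/2$ and $r=1$. The lower bound is Proposition 4.3 with $m=1$. ∎
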